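# The Price of Flatness: Device Complexity of Local and Global Sharpness-Aware Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware federated learning can pursue a *local* objective, where each device has its own worst-case perturbation, or a *global* one, where the population shares a perturbation. We determine how many devices must participate to reach an $\varepsilon$-stationary point of each, in the Moreau-envelope sense. Devices are sampled independently, and the server may know their losses completely. We assume smooth losses, bounded heterogeneity and a bounded initial gap, and we hold these bounds and the perturbation radius fixed. Up to logarithmic factors, the local objective then needs $\varepsilon^{-4}$ devices in the worst case over the dimension, and the global objective needs $d\varepsilon^{-4}$ devices in dimension $d$. The unperturbed loss is known to need only $O(\varepsilon^{-3})$. The global lower bound holds even for strongly convex losses. The local lower bound uses a dimension exponential in a power of $1/\varepsilon$. It rests on a new result for weakly convex Lipschitz losses: however the data are reused, no learner improves the $\varepsilon^{-4}$ sample complexity of the stochastic subgradient method by more than logarithmic factors.

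## 1 Introduction

Federated learning (FL) trains a model on a sample of devices and deploys it on the whole population. Sharpness-aware minimization (SAM) [2] aims to help this transfer by minimizing the worst loss in a ball of radius $\rho$ around the model.

Xiao et al. [1] observe that the flat regions found by individual devices need not be flat for the global loss. They trace this *flatness incompatibility* to heterogeneity and to the *friendly adversary* [7], a perturbation that is harmful on the data that produced it but harmless on other data. Their algorithm, FedVSSAM, steers all perturbations by a shared averaged direction. With $S$ devices per round and $T$ rounds, they state a dimension-free rate of order $1/\sqrt{ST}$ for a squared gradient norm, with a radius that shrinks as $T$ grows.

A shrinking radius makes the local objective, the global objective and the ordinary loss coincide in the limit. Such rates therefore leave the underlying question open. At a fixed radius, what does local flatness cost, and what does it cost to make flatness global? We answer in terms of participating devices, a resource that extra rounds and local steps cannot replace. Our contributions, with all problem parameters held fixed, are as follows.

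- **Local flatness needs $\tilde\Theta(\varepsilon^{-4})$ devices** in the worst case over the dimension (Theorem 1). One pass of FedSAM with exact perturbations attains this. Variance reduction, which gives $\varepsilon^{-3}$ for the ordinary loss, cannot improve the exponent.
- **Global flatness needs $\tilde\Theta(d\varepsilon^{-4})$ devices** (Theorem 2). No way of sharing or averaging perturbations has a dimension-free guarantee for this objective under these assumptions.
- **Weakly convex Lipschitz optimization needs $\tilde\Omega(\varepsilon^{-4})$ samples** in high dimension, even when each sample reveals its whole loss function (Theorem 3). Every such problem embeds exactly in a local SAM objective (Lemma 1).

### 1.1 Related Work

FedSAM [3,4] runs SAM on each device, while FedSMOO [5], FedLESAM [6] and FedVSSAM [1] aim at global flatness. Sun and Tao [8] contrast the two objectives and note that a fixed-radius guarantee for a robust objective needs a separate argument. Adly and Le [9] study the stationarity floor of SAM. Ostrovskii et al. [10] treat the min-max problem when the radius is small relative to the target accuracy. We keep the radius fixed as $\varepsilon\to0$.

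The closest lower bounds count oracle calls. Arjevani et al. [15] prove $\varepsilon^{-4}$ under bounded variance and $\varepsilon^{-3}$ under mean-squared smoothness, where SPIDER [13] is optimal. Chen et al. [16] allow sample reuse but charge every evaluation. These results do not constrain a learner that sees entire functions, and the $\varepsilon^{-4}$ bound does not require weakly convex samples. Foster et al. [17] study the full-information model for convex losses. Arora et al. [18] note the lack of stronger sample lower bounds in the non-convex case.

Several ingredients are borrowed. Removing exposed samples stage by stage comes from interactive fingerprinting [19,20], and the correlation argument follows tracing attacks [21]. Chain constructions come from [14], and confining the noise to the front of the chain from [15]. Exponentially many hidden directions appear in [22]. Lemma 1 uses the proximal hull [23], and our upper bounds adapt arguments of Davis and Drusvyatskiy [11,12]. The new part is a weakly convex loss whose stationary points force a fully informed learner to expose its samples.

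## 2 System Model and Preliminaries

### 2.1 Local and Global SAM Objectives

A population is a finitely supported distribution over losses $F_i:\mathbb R^d\to\mathbb R$, with mean $F=\mathbb E F_i$. Its support may be arbitrarily large, as in cross-device FL. The two objectives are
$$
\Phi_{\rm loc}(\theta)=\mathbb E\max_{\|e\|\le\rho}F_i(\theta+e),\qquad 
\Phi_{\rm glo}(\theta)=\max_{\|e\|\le\rho}F(\theta+e).
$$
A *learner* receives $N$ independent losses in full and returns a possibly randomized model $\hat\theta$. It can simulate any protocol that involves $N$ sampled devices.

### 2.2 Stationarity at a Fixed Radius

A function $\psi$ is $\ell$-weakly convex if $\psi+\frac\ell2\|\cdot\|^2$ is convex. For $L$-smooth losses, both objectives are $L$-weakly convex. By Danskin's theorem, their subgradients are averages of gradients at maximizing points.

**Definition 1 (Stationarity).** Let $\bar\theta$ minimize $\Phi+L\|\cdot-\theta\|^2$, and put $\mathcal G(\theta)=2L\|\theta-\bar\theta\|$. The point $\theta$ is *$\varepsilon$-stationary* if $\mathcal G(\theta)\le\varepsilon$.

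This is the gradient norm of the Moreau envelope [11]. Since $2L(\theta-\bar\theta)\in\partial\Phi(\bar\theta)$, an $\varepsilon$-stationary point lies within $\varepsilon/(2L)$ of a point with a subgradient of norm at most $\varepsilon$. Our lower bounds use only this consequence.

**Lemma 1.** *Let each $\psi_i$ be $\frac L2$-weakly convex and $\frac{L\rho}2$-Lipschitz, let $\psi=\mathbb E\psi_i$, and define, for $t\in\mathbb R$,*
$$
F_i(x,t)=\min_{x'}\Big\{\psi_i(x')+\tfrac L2\|x-x'\|^2\Big\}+\tfrac L2t^2 .
$$
*Then $F_i$ is $L$-smooth, $\|\nabla F_i-\nabla F\|\le L\rho$, and*
$$
\Phi_{\rm loc}(x,t)\ \ge\ \Phi_{\rm loc}(x,0)=\psi(x)+\tfrac12L\rho^2 .
$$
*If $t\ne0$, every subgradient of $\Phi_{\rm loc}$ at $(x,t)$ has norm at least $L\rho/2$.*

The proof is in Appendix A. The lemma reduces the local lower bound to constructing hard weakly convex losses.

## 3 Hard Populations for Local Flatness

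We work under three assumptions.

**Assumption 1 (Smoothness).** Every $F_i$ has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded heterogeneity).** $\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\sigma$ for all $i$ and $\theta$.

**Assumption 3 (Bounded gap).** The objective under study satisfies $\Phi(0)-\inf\Phi\le\Delta$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\operatorname{clip}$ truncates to $[0,1]$.

### 3.1 A Tracing Tree

A direction fitted to the participating devices correlates more with them than with fresh devices. The same gap underlies the friendly adversary. We use it to cut off the devices that a learner has relied on.

Appendix B fixes a constant $c_0\in(0,1)$. Put $\omega=1280/c_0$. Let $\gamma>0$ be below a sufficiently small absolute constant, and let $1\le k\le\gamma^{-2}$ be an integer. Let $n=2^J$ be the least power of two with $n\ge\gamma^{-15}$. Set $w=\gamma^5$ and $B=\omega\log(30kn)$.

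**Tree.** The tree has root $\varnothing$ and depth $k$. The children of an internal node $v$ are the triples $(v,a,b)$ with $a\in\{\pm1\}^n$ and $b\in w\mathbb Z\cap[c_0/2,B+1]$. There are at most $e^n$ of them.

**Hidden parameters.** Define coordinatewise
$$
U(\mu)=\omega^2(\cosh(\mu/\omega)-1),\qquad \nu(\mu)=\tanh(\gamma\mu)/\gamma .
$$
Each internal node independently draws $\mu_v\in\mathbb R^n$ with density proportional to $e^{-\sum_jU(\mu_{v,j})}$, conditioned on $\|\nu_v\|_1\ge c_0n$, where $\nu_v=\nu(\mu_v)$. The family $\mu$ is *bounded* if all its entries lie in $[-B,B]$. Each $\mu$ specifies one population.

**Devices.** A device $\xi$ consists of vectors $h_{\xi,v}\in\{\pm1/\gamma\}^n$ with means $\nu_v$, with all entries independent. Put
$$
t(v,a)=\langle a,\nu_v\rangle/n,\qquad t_\xi(v,a)=\langle a,h_{\xi,v}\rangle/n .
$$
Let $D(v)$ be the maximum of $|t(v',a)-b|$ over the non-root nodes $(v',a,b)$ on the path to $v$, with $D(\varnothing)=0$. Define $D_\xi(v)$ in the same way from $t_\xi$.

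A node of depth $s$ is *valid* if $D(v)\le(s+1)w$. The device *sees* $v$, written $\iota_\xi(v)=1$, if $D_\xi(v)\le(k+1)w$. Its *record* lists $h_{\xi,v}$ for the internal nodes it sees. For $v$ of depth $s$, define
$$
\alpha_\xi(v)=\operatorname{clip}\big(s+1-D_\xi(v)/w\big),\qquad 
\beta_\xi(v,a,b)=\iota_\xi(v)\,\mathbf 1\{|t_\xi(v,a)-b|\le w\}.
$$
Write $\alpha$, $\beta$ and $p_v$ for the means over $\xi$ of $\alpha_\xi$, $\beta_\xi$ and $\iota_\xi(v)$.

We have $\operatorname{Var}t_\xi\le1/(\gamma^2n)$ and $\mathbb E|D_\xi-D|^2\le k/(\gamma^2n)\le w^2/100$. The Cauchy–Schwarz and Chebyshev inequalities give:

- **(P1)** $\alpha(\varnothing)=1$, and $\alpha(v)\le0.1$ for invalid $v$.
- **(P2)** If $v$ is valid and internal, then $p_v\ge0.99$. If also $0.7c_0\le t(v,a)\le B$ and $b$ is the nearest multiple of $w$, then the child $(v,a,b)$ has $\alpha\ge0.9$ and $\beta\ge1/2$.

In (P2), the child has depth $s+1$ and $D\le(s+1)w$, which leaves a margin of $w$.

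**Lemma 2.** *The family $\mu$ is bounded with probability at least $1/2$. If $N\le c_0^2k/(384\gamma^2)$, any randomized rule that maps $N$ records to a leaf returns a valid leaf with probability at most $10^{-3}$, averaged over $\mu$.*

### 3.2 A Weakly Convex Loss on the Tree

We now make every near-stationary point encode a distribution on valid leaves.

**Variables.** Each node has an amplitude $u_v\in\mathbb R$. Each internal node also has an estimate $y_v\in\mathbb R^n$. For each dyadic interval $I\subseteq[n]$, it has a vector $z_{v,I}$ indexed by the strings $\{\pm1\}^I$. Write $X=(u,z,y)$, $x_v=(u_v,z_v)$ and $r_I=\sqrt{|I|/n}$.

Put $\Theta=2(J+2)$ and $Y=B\sqrt{2\Theta}$. The compact convex set $\mathcal K$ is given by
$$
u\ge0,\quad \sum_{\operatorname{depth}v=s}u_v^2\le1\ \ \forall s,\quad z\ge0,\quad \|z_{v,I}\|\le r_Iu_v,\quad \|y_v\|_\infty\le\frac{Bu_v}{\sqrt n},\quad \|y\|\le Y .
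$$
On $\mathcal K$ we have $\|x_v\|^2\le(J+2)u_v^2$.

**Weights.** Choose the following in order, with each $C$ sufficiently large:
$$
\begin{gathered}
\delta_2=\tfrac1{10(B+2)},\quad \delta_1=\delta_2\sqrt{\tfrac{c_0}{40B}},\quad \delta=\tfrac{\delta_1}{10},\quad \Lambda=\tfrac{180(B+2)(J+1)}{c_0},\\
L_0=C\Lambda J\Theta,\quad W=\tfrac{200(L_0+1)}{c_0},\quad \lambda=\tfrac{\delta}{4W(B^2+1)Y},\\
L_1=C(L_0+WB^2\Theta),\quad R_2=L_1+C\Lambda B,\quad R_1=C(J+B^2)R_2 .
\end{gathered}
$$
These numbers and their reciprocals are at most polylogarithmic in $1/\gamma$.

**Gates.** Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
$$
g_s=\chi\Big(\Theta^{-1}\sum_{\operatorname{depth}v\ge s}\|x_v\|^2\Big),\qquad \tilde u_v=g_su_v\quad\text{for internal $v$ of depth $s$}.
$$

**Assembling strings.** Fix an internal node and suppress $v$. Let $\hat z_I$ be $z_I$ with $r_Iu$ added to the entry of the all-plus string. If $I$ has halves $I',I''$, define
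$$
T_{v,I}=\frac1{Z_I}\Big[\Lambda\sum_a z_{I,a}^2\frac{\langle a,y_I\rangle}{\sqrt{|I|}}+\langle z_I,\hat z_{I'}\otimes\hat z_{I''}\rangle\Big],\qquad Z_I=\|(r_Iu,y_I,z_I,z_{I'},z_{I''})\| .
$$
For a singleton, replace the tensor product by $(r_Iu)^2(1,1)$ and omit the halves from $Z_I$. Set $T_{v,I}=0$ when $Z_I=0$. The second term proposes concatenations of shorter strings, and the first favors strings that correlate with $y$. Complete strings feed the children through
$$
\Omega_\xi=\sum_{s<k}g_s\Omega_{\xi,s},\qquad 
\Omega_{\xi,s}=\sum_{\operatorname{depth}v=s}\Big[\sum_IT_{v,I}+\sum_{a,b}\beta_\xi(v,a,b)\,z_{v,[n],a}\,u_{(v,a,b)}\Big].
$$

**Convexified signal.** Define $(H_\xi y)_v=\iota_\xi(v)\langle h_{\xi,v},y_v\rangle/\sqrt n$. The natural signal $\langle\tilde u,H_\xi y\rangle$ has curvature of order $1/\gamma$, which is too large. We therefore complete the square. Let $\mathfrak h(q)$ be the Huber function, equal to $\|q\|^2/2$ for $\|q\|\le\sqrt{2\Theta}+2$ and continued linearly in $\|q\|$. Put
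$$
S_\xi=\frac W\lambda\Big[\mathfrak h(\tilde u-\lambda H_\xi y)-\tfrac12\|\tilde u\|^2\Big].
$$
The added curvature lies in directions specific to the device, so it almost disappears from the population mean.

**The loss.** With $Q_\xi=R_1\sum_v(2\alpha_\xi(v)-1)u_v^2+R_2\|z\|^2-\frac W2\|y\|^2$, define
$$
\psi_\xi(X)=-u_\varnothing-\chi\Big(\frac{\|X\|^2}{(k+1)\Theta+Y^2}\Big)Q_\xi-\Omega_\xi+S_\xi+M\operatorname{dist}(X,\mathcal K).
$$
Here $M$ is one plus the uniform Lipschitz bound for the other terms obtained in Appendix C.

**Lemma 3.** *The function $\psi_\xi$ is determined by the record of $\xi$. For $P_0=C\log^C(1/\gamma)$, it is $P_0$-weakly convex and $(P_0/\gamma)$-Lipschitz, with $\psi_\xi(0)=0$ and $\psi_\xi\ge-P_0k$.*

**Lemma 4.** *Let $\mu$ be bounded. If $\mathbb E_\xi\psi_\xi$ has a subgradient of norm at most $\delta/2$ at $X$, then $X\in\mathcal K$ and $\sum_{v\text{ valid leaf}}u_v^2\ge1/3$.*

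Lemmas 2–4 are proved in Appendices B–D.

## 4 Device Complexity Under the Non-convex Setting

### 4.1 Complexity Theorems

A learner *succeeds* if its output is $\varepsilon$-stationary with probability at least $2/3$ on every population satisfying Assumptions 1–3. Let $N_{\rm loc}(\varepsilon)$ be the least $N$ that permits success for $\Phi_{\rm loc}$ in every dimension. Let $N_{\rm glo}(\varepsilon,d)$ be the least $N$ that permits success for $\Phi_{\rm glo}$ in dimension $d$. Put $\bar L=\min\{L,\sigma/\rho\}$ and $\bar\Delta=\min\{\Delta,\bar L\rho^2\}$.

**Theorem 1 (Local flatness).** *Let $P=C\log^C(2+\bar L\rho/\varepsilon)$. If $P\varepsilon^2\le\bar L\bar\Delta$, then*
$$
\frac{\bar L^3\rho^2\bar\Delta}{P\varepsilon^4}\ \le\ N_{\rm loc}(\varepsilon)\ \le\ C\,\frac{L\Delta(\sigma+L\rho)^2}{\varepsilon^4}.
$$
*The lower bound holds in dimension at most $\exp((\bar L\rho/\varepsilon)^C)$.*

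**Theorem 2 (Global flatness).** *If $d\ge C$ and $C\varepsilon^2\le\bar L\bar\Delta$, then*
$$
c\,\frac{d\,\bar L^4\rho^4}{\varepsilon^4}\ \le\ N_{\rm glo}(\varepsilon,d)\ \le\ C\,\frac{d\,(\sigma+L\rho)^2L^2\rho^2}{\varepsilon^4}\log\frac{L\Delta+\sigma^2+L^2\rho^2}{\varepsilon^2}.
$$
*The lower bound holds even for strongly convex device losses.*

The proofs are in Appendices E and F. Up to logarithms, the bounds match in $\varepsilon$ and $d$ for all fixed positive $L,\rho,\sigma,\Delta$. They match in every parameter when $\sigma\asymp L\rho$, provided also that $\Delta\lesssim L\rho^2$ in Theorem 1.

**Corollary 1.** *Fix $L,\rho,\sigma,\Delta>0$ and let $\varepsilon$ be small. Consider a protocol that samples $S$ devices in each of $T$ rounds, with arbitrary local computation, memory and communication. To succeed for $\Phi_{\rm loc}$ in every dimension, it needs $ST=\tilde\Omega(\varepsilon^{-4})$. To succeed for $\Phi_{\rm glo}$ in dimension $d\ge C$, it needs $ST=\Omega(d\varepsilon^{-4})$.*

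This follows because such a protocol meets at most $ST$ devices.

### 4.2 Discussion

Under Assumptions 1 and 2 and a gap bound on $F$, SPIDER makes $\|\nabla F\|\le\varepsilon$ with $O(\varepsilon^{-3})$ devices [13]. Local flatness therefore raises the exponent, and global flatness adds a factor of $d$.

For the squared stationarity measure at a fixed radius, the rate $1/\sqrt{ST}$ is optimal up to logarithms for the local objective. It is unattainable without a dimension factor for the global objective. This does not conflict with guarantees for shrinking radii.

The lower bound in Theorem 1 comes from a statement that does not involve SAM.

**Theorem 3 (Weakly convex losses).** *Let $P=C\log^C(2+G/\varepsilon)$, and suppose that $P\varepsilon^2\le\ell\Delta\le G^2$ and*
$$
N\le\frac{\ell\Delta G^2}{P\varepsilon^4}.
$$
*There is a dimension, at most $\exp((G/\varepsilon)^C)$, in which the following holds. For every learner, some finitely supported distribution over $G$-Lipschitz, $\ell$-weakly convex functions has a mean $\psi$ with $\psi(0)-\inf\psi\le\Delta$ such that, with probability at least $0.99$, no point within $\varepsilon/\ell$ of the output has a subgradient of $\psi$ of norm at most $\varepsilon$.*

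The stochastic subgradient method uses $O(\ell\Delta G^2/\varepsilon^4)$ samples [11]. In this regime, neither multiple passes nor exact proximal steps can save more than logarithmic factors.

## 5 Conclusion

At a fixed radius, local and global flatness have device complexities $\tilde\Theta(\varepsilon^{-4})$ and $\tilde\Theta(d\varepsilon^{-4})$. The incompatibility identified in [1] thus has a statistical cost that averaging cannot remove under first-order smoothness and bounded heterogeneity.

These are worst-case results, and structured models may be easier. The upper bounds assume exact inner maximization and make no claim about running time. It remains open whether the local lower bound holds in polynomial dimension, and what its dependence on $\Delta$ is when $\Delta\gg L\rho^2$.

## Appendix A. Proof of Lemma 1

Let $E_i(x)$ be the minimum in the definition of $F_i$. The function $E_i-\frac L2\|\cdot\|^2$ is concave. The function $E_i+\frac L2\|\cdot\|^2$ is convex, because it is the partial minimum of the jointly convex function $\psi_i(x')+\frac L4\|x'\|^2+L\|x-x'/2\|^2$. Hence $E_i$ is $L$-smooth. It inherits the Lipschitz constant $L\rho/2$, which gives the heterogeneity bound.

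For every $a$ we have $E_i(x+a)-\frac L2\|a\|^2\le\psi_i(x)$. Equality holds at any $a_0\in\partial\psi_i(x)/L$, and $\|a_0\|\le\rho/2$. Maximizing first over the perturbation of $t$, the worst-case loss of device $i$ equals
$$
\tfrac L2(\rho^2+t^2)+\max_{\|a\|\le\rho}\Big\{E_i(x+a)-\tfrac L2\|a\|^2+L|t|\sqrt{\rho^2-\|a\|^2}\Big\}.
$$
This proves both claims about values.

If $t\neq0$, comparison with $a_0$ shows that every maximizer has $\|a\|\le\rho/2$. It therefore moves $t$ away from zero by at least $\rho/2$. At all maximizers, $\partial_tF_i$ has the sign of $t$ and magnitude at least $L\rho/2$. Averaging preserves this. ∎

## Appendix B. Proof of Lemma 2

**The prior.** Since $1\le\omega\le1/\gamma$,
$$
\tfrac12\mu^2\le U\le\cosh\mu-1,\quad U''\le1+U,\quad |U'-\nu|\le2U/\omega,\quad \tanh|\mu|\le|\nu|\le|\mu|,\quad 0\le\nu'\le1 .
$$
The third inequality uses $\sinh x-x\le\cosh x-1$ and $x-\tanh x\le x^2/2$ for $x\ge0$.

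We have $\int e^{-U}\ge1$. Before conditioning, each coordinate therefore has density at most $e^{-U}$, and $\mathbb Ee^{U/2}\le4$. Moreover,
$$
\Pr(\|\nu_v\|_1<2c_0n)\le\Big(e\int e^{-\tanh|\mu|/(2c_0)-\mu^2/2}\,d\mu\Big)^n .
$$
Fix $c_0$ so that this is at most $e^{-20n}$. The choice does not depend on $\omega$ or $\gamma$. Conditioning then multiplies the density of $\mu_v$ by at most two.

There are at most $e^{kn}$ internal nodes, and $U(B)\ge14kn$. So $\mu$ is unbounded with probability at most $8ne^{-6kn}$.

There are also at most $e^{kn}$ root-to-leaf paths. Let $U_\pi$ be the sum of $U(\mu_{v,j})$ over all coordinates of the internal nodes on a path $\pi$. Then
$$
\sum_\pi\mathbb Ee^{U_\pi/2}\le e^{kn}(2\cdot4^n)^k\le e^{2.5kn}.
$$
Hence $\mathbb E\max_\pi U_\pi\le5kn$, and $\max_\pi U_\pi\le10kn$ except with probability $e^{-kn}$. The probability that some path has at least $k/4$ nodes with $\|\nu_v\|_1<2c_0n$ is at most $e^{kn}2^k(2e^{-20n})^{k/4}\le e^{-kn}$.

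Outside these two events, every path has at least $k/2$ *typical* nodes, meaning
$$
\|\nu_v\|_1\ge2c_0n\quad\text{and}\quad\sum_jU(\mu_{v,j})\le40n .
$$

**The posterior.** Whether a device sees $v$ depends only on its data at strict ancestors of $v$. The likelihood of the records therefore factors over nodes. Let $\mathcal L_v$ be the set of sampled devices that see $v$. Given the records and the rule's randomness, $\mu_v$ has density proportional to $e^{-V}\mathbf 1\{\|\nu_v\|_1\ge c_0n\}$, where
$$
\nabla V=U'(\mu_v)-\gamma^2\sum_{i\in\mathcal L_v}(h_{i,v}-\nu_v).
$$
Under this conditioning, the returned path $v_s=(v_{s-1},a_s,b_s)$ is fixed.

At the node $v=v_{s-1}$, put $\Xi_s=\langle a_s,\nabla V\rangle$ and $\zeta_s=\operatorname{clip}(\|\nu_v\|_1/(c_0n)-1)$. Let $\partial$ denote differentiation in the direction $a_s$. Then
$$
|\partial\zeta_s|\le1/c_0,\qquad \partial\Xi_s\le(N+1)n+\sum_jU(\mu_{v,j}).
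$$
Since $\zeta_s$ vanishes on the boundary of the support, integration by parts gives
$$
\mathbb E\zeta_s^2\Xi_s^2=\mathbb E\zeta_s^2\,\partial\Xi_s+2\mathbb E\zeta_s\Xi_s\,\partial\zeta_s\le\mathbb E\,\partial\Xi_s+\tfrac12\mathbb E\zeta_s^2\Xi_s^2+2/c_0^2 .
$$
Summing and removing the conditioning yields $\sum_s\mathbb E\zeta_s^2\Xi_s^2\le CkNn$. So, except with probability $CkN/n\le C\gamma^9$, we have $|\Xi_s|\le c_0n/16$ at all typical nodes of the returned path.

**Every typical node loses devices.** Suppose that the returned leaf is valid and that none of the exceptional events occurs. Write $t_s=t(v_{s-1},a_s)$ and $t_{i,s}=t_i(v_{s-1},a_s)$. Validity gives $t_s\ge c_0/2-(k+1)w$. At a typical node,
$$
\gamma^2\sum_{i\in\mathcal L_{v_{s-1}}}(t_{i,s}-t_s)=\frac{\langle a_s,U'(\mu_{v_{s-1}})\rangle-\Xi_s}{n}\ge t_s-\frac{80}\omega-\frac{c_0}{16}=t_s-\frac{c_0}8 .
$$
A device that also sees $v_s$ has $|t_{i,s}-t_s|\le2(k+1)w$. Since $(1+2\gamma^2N)(k+1)w\le C\gamma$,
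$$
\gamma^2\sum_{i\in\mathcal L_{v_{s-1}}\setminus\mathcal L_{v_s}}(t_{i,s}-t_s)\ge c_0/4 .
$$
These sets of devices are disjoint for different $s$. Hence there are a path and a map $f:[N]\to\{0,\dots,k\}$ such that
$$
\gamma^2\sum_{i:f(i)\ge1}(t_{i,f(i)}-t_{f(i)})\ge c_0k/8 .
$$

For a fixed $\mu$, path and map, the left side is a sum of at most $Nn$ independent centered terms, each with range $2\gamma/n$. Hoeffding's inequality bounds the probability by $\exp(-c_0^2k^2n/(128\gamma^2N))\le e^{-3kn}$. There are at most $e^{kn}(k+1)^N\le e^{2kn}$ choices of path and map. For small $\gamma$, all the exceptional probabilities sum to less than $10^{-3}$. ∎

## Appendix C. Proof of Lemma 3

If $\xi$ sees the parent of $v$, its record determines $D_\xi(v)$. Otherwise $\alpha_\xi(v)=0$. The quantities $\beta_\xi$ and $H_\xi$ carry the factor $\iota_\xi$. So the record determines $\psi_\xi$.

**The term $\Omega_\xi$.** Each $T_{v,I}$ is a cubic form of trilinear norm at most $C\Lambda$, divided by the Euclidean norm of its arguments. Its gradient is therefore $C\Lambda$-Lipschitz. If $m$ is the norm of its arguments other than $y_I$, direct differentiation gives $|T_{v,I}|\le C\Lambda m^2$ and $\|\nabla T_{v,I}\|\le C\Lambda m$.

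Each coordinate of $y$ or $z$ occurs in at most $J+1$ such terms, and $\sum_Ir_I^2=J+1$. For each $(v,a)$, at most three values $\beta_\xi(v,a,b)$ are nonzero. Thus $\Omega_{\xi,s}$ is $C\Lambda J$-smooth, and
$$
|\Omega_{\xi,s}|\le C\Lambda Jm_s^2,\qquad\|\nabla\Omega_{\xi,s}\|\le C\Lambda Jm_s,
$$
where $m_s$ is the norm of the $x$-variables at depths $s$ and $s+1$.

The depths at which $g_s$ or one of its derivatives is nonzero lie in a terminal segment with $\sum\|x_v\|^2\le2\Theta$. Also $\|\nabla g_s\|\le C/\sqrt\Theta$ and $\|\nabla^2g_s\|\le C/\Theta$. By the product rule, $\Omega_\xi$ is bounded by $L_0$, is $L_0$-Lipschitz, and is $L_0$-smooth. In the same way, $\|\tilde u\|\le\sqrt{2\Theta}$, and the first two derivatives of $X\mapsto\tilde u$ are bounded by $C$.

**The term $S_\xi$.** The function $\mathfrak h$ is convex and $C\sqrt\Theta$-Lipschitz. The map $\tilde u-\lambda H_\xi y$ has second derivative bounded by $C$, because $H_\xi$ is linear. Their composition is therefore $C\sqrt\Theta$-weakly convex. Since $\|H_\xi\|\le1/\gamma$, the term $S_\xi$ has a polylogarithmic weak convexity constant and Lipschitz constant $\operatorname{polylog}/\gamma$.

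**The remaining terms.** The truncated quadratic is $CR_1$-smooth and $CR_1\sqrt{(k+1)\Theta+Y^2}$-Lipschitz. As $k\le\gamma^{-2}$, we get $M\le\operatorname{polylog}/\gamma$. The distance term is convex.

By the choice of $M$, projecting onto $\mathcal K$ does not increase $\psi_\xi$. On $\mathcal K$,
$$
\psi_\xi\ge-1-R_1(k+1)(J+2)-L_0-W\Theta/\lambda\ge-P_0k .
$$
Finally, every term vanishes at $0$. ∎

## Appendix D. Proof of Lemma 4

Outside $\mathcal K$, the distance term has a gradient of norm $M$, so every subgradient has norm at least one. Hence $X\in\mathcal K$, and the cutoff multiplying $Q_\xi$ equals one near $X$.

**Step 1: the population gradient.** Let $Q,\Omega,H$ be the means of $Q_\xi,\Omega_\xi,H_\xi$. Then $(Hy)_v=p_v\langle\nu_v,y_v\rangle/\sqrt n$ and $\|H\|\le B$. In the quadratic region of $\mathfrak h$,
$$
S_\xi=-W\langle\tilde u,H_\xi y\rangle+\tfrac{W\lambda}2\|H_\xi y\|^2 .
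$$
Leaving that region requires the vector $(\iota_\xi(v)\langle h_{\xi,v}-\nu_v,y_v\rangle/\sqrt n)_v$ to have norm greater than one. This has probability at most $Y^2/(\gamma^2n)$. On $\mathcal K$, both $S_\xi$ and the displayed expression have gradients at most $\operatorname{polylog}/\gamma^2$. So this event changes the mean gradient by at most $\delta/4$.

The quadratic form $\mathbb E\|H_\xi y\|^2$ is at most $(B^2+1)\|y\|^2$. Its term contributes at most $W\lambda(B^2+1)Y=\delta/4$ to the gradient.

Define $R=u_\varnothing+Q+\Omega+W\langle\tilde u,Hy\rangle$. We have shown that some vector $e$ with $\|e\|\le\delta$ satisfies
$$
\langle\nabla R(X)-e,\ X'-X\rangle\le0\qquad\text{for all }X'\in\mathcal K. \tag{1}
$$

The bounds in Appendix C and the constraints of $\mathcal K$ give three facts.

- The gradient of $\Omega+W\langle\tilde u,Hy\rangle$ has norm at most $L_1$.
- Differentiating the gates contributes to $\nabla_{x_v}R$ a multiple of $x_v$, with coefficient at most $L_1$ in absolute value.
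- For some $|\kappa_v|\le L_1$,
$$
\partial R/\partial u_v=\big(2R_1(2\alpha(v)-1)+\kappa_v\big)u_v+f_v. \tag{2}
$$
Here $f_\varnothing=1$, and $f_{(v,a,b)}=g_s\beta(v,a,b)z_{v,[n],a}$ when $v$ has depth $s$.

In particular, $\partial R/\partial u_v\ge f_v$ whenever $\alpha(v)\ge0.9$. Applying (1) at the root gives $u_\varnothing=1$. We call $u_v^2$ the *mass* of $v$.

**Step 2: invalid nodes have little mass.** Let $X^\circ$ be the part of $X$ on invalid nodes, and let $m$ be their total mass. Then $\|X^\circ\|^2\le(J+2+B^2)m$. Shrinking $X^\circ$ is feasible, so (1) and (P1) give
$$
-\delta\|X^\circ\|\le\langle\nabla R,X^\circ\rangle\le-1.6R_1m+2R_2(J+1)m+L_1\|X^\circ\| .
$$
By the choice of $R_1$, we get $m\le1/100$.

**Step 3: the estimate is accurate.** Let $y^*_v=p_v\tilde u_v\nu_v/\sqrt n$. Replacing $y$ by $y^*$ is feasible, and $\nabla_yR=W(y^*-y)+\nabla_y\Omega$. So (1) gives
$$
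\|y-y^*\|\le(L_0+1)/W=c_0/200 .
$$

**Step 4: the front of the chain.** Let $s_0$ be the largest depth such that the nodes of depth at least $s_0$ have mass greater than $1/2$. Call these nodes the *front*. The front has mass at most $3/2$, so $g_s=1$ for $s\ge s_0$. The nodes deeper than $s_0$ have mass at most $1/2$, so their depth constraints are slack.

Call an internal front node $v$ *good* if it is valid, $u_v>0$, and
$$
\|y_v-y^*_v\|\le\frac{c_0u_v}{20},\qquad\sum_{v'\text{ child of }v}u_{v'}^2\le9u_v^2,\qquad\|e_{z_v}\|\le\delta_1u_v .
$$
The internal front nodes that violate one of these three inequalities have total mass at most $\frac1{100}+\frac1{18}+\frac1{100}$.

**Step 5: good nodes assemble accurate strings.** Fix a good $v$ and put $\hat\nu=\sqrt n\,y_v/u_v\in[-B,B]^n$. For an interval $I$, write $r=r_Iu_v$ and $q(a)=\langle a,\hat\nu_I\rangle/|I|$. Then $r\le Z_I\le(B+2)r$. With $\circ$ denoting the entrywise product,
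$$
\nabla_{z_I}R=2\Lambda_I\,q\circ z_I+\mathsf p+\kappa z_I,\qquad\Lambda_I=\Lambda r/Z_I .
$$

The scalar $\kappa$ collects the terms from $R_2$, the gates and the normalizers. It satisfies $\kappa\ge2R_2-L_1-C\Lambda>2\Lambda B$.

The vector $\mathsf p$ is a sum of two nonnegative vectors. The first is the *proposal* $\hat z_{I'}\otimes\hat z_{I''}/Z_I$, or its singleton version, and has norm at most $2r$. The second comes from the parent interval and has norm at most $2r$. When $I=[n]$, it comes instead from the children of $v$ and has norm at most $3\sqrt3\,r$. Hence $\|\mathsf p\|\le8r$.

Apply (1) on the slice $\{z_I\ge0,\ \|z_I\|\le r\}$. We obtain $\nabla_{z_I}R-e_I=\pi z_I-\zeta$, where $\pi\ge0$, $\zeta\ge0$, $\zeta\circ z_I=0$, and $\pi=0$ unless $\|z_I\|=r$. With $\tau=(\pi-\kappa)/(2\Lambda_I)$, this reads
$$
e_I=2\Lambda_I(q-\tau)\circ z_I+\mathsf p+\zeta. \tag{3}
$$

Call $I$ *regular* if $\|e_I\|\le\delta_2r$. Put $\epsilon_0=9(B+2)/\Lambda=c_0/(20(J+1))$. Define $\vartheta_I=\max\{\tau-\epsilon_0,-B\}$ for regular $I$, and $\vartheta_I=-B$ otherwise. Let $\bar\vartheta_I=(\vartheta_{I'}+\vartheta_{I''})/2$, or $\bar\vartheta_I=|\hat\nu_j|$ if $I=\{j\}$.

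We prove the following by induction on $|I|$.

*The restriction of $\hat z_I$ to $\{q\ge\vartheta_I\}$ has norm at least $r/2$. If $I$ is regular, the same holds for $z_I$, and $\tau>\bar\vartheta_I$.*

For irregular $I$, the set contains every string and $\|\hat z_I\|\ge r$, so the claim holds.

Let $I$ be regular. By induction, or directly for a singleton, the proposal has norm at least $r/(8(B+2))>\delta_2r$ on $\{q\ge\bar\vartheta_I\}$. On $\{q\ge\tau\}$, every term on the right of (3) is nonnegative, so $\mathsf p$ has norm at most $\delta_2r$ there. Therefore $\tau>\bar\vartheta_I\ge-B$. Since $\kappa>2\Lambda B$, this forces $\pi>0$, and so $\|z_I\|=r$.

Restricting (3) to the support of $z_I$ gives $2\Lambda_I\|(q-\tau)\circ z_I\|\le9r$. Thus $z_I$ has norm at most $r/2$ on $\{q<\tau-\epsilon_0\}$. It has norm at least $r/2$ on the complement, which completes the induction.

The claim implies $\vartheta_I\le B$ for every $I$. So $\vartheta_I\ge\bar\vartheta_I-\epsilon_0$ for regular $I$, and $\vartheta_I\ge\bar\vartheta_I-2B$ for irregular $I$. Also $\sum_{I\text{ irregular}}r_I^2\le\delta_1^2/\delta_2^2=c_0/(40B)$, which shows in particular that $[n]$ is regular. Summing over the intervals with weights $r_I^2$ gives
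$$
\vartheta_{[n]}\ge\|\hat\nu\|_1/n-c_0/10 .
$$

Goodness gives $\|\hat\nu-p_v\nu_v\|_1/n\le c_0/20$. Every string $a$ with $q(a)\ge\vartheta_{[n]}$ therefore satisfies
$$
t(v,a)\ge\frac{\|\nu_v\|_1}n-\frac{c_0}{5p_v}\ge0.7c_0 .
$$
So $z_{v,[n]}$ has norm at least $u_v/2$ on the strings covered by (P2).

**Step 6: good nodes have little mass.** For a good $v$ and such a string $a$, let $v'$ be the child given by (P2). Increasing $u_{v'}$ is feasible, so (1) and (2) give $e_{u_{v'}}\ge z_{v,[n],a}/2$. Squaring and summing shows that the good nodes have mass at most $16\delta^2\le1/100$.

The front has mass greater than $1/2$. By Steps 2, 4 and 6, its nodes other than valid leaves have mass less than $1/10$. The valid leaves therefore have mass at least $1/3$. ∎

## Appendix E. Proofs of Theorems 3 and 1

**Theorem 3.** First consider the losses of Section 3, with $N$ as in Lemma 2. Say that a learner *wins* if its output is within $1/10$ of a point with a population subgradient of norm at most $\delta/2$.

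Project the output onto $\mathcal K$. Return leaf $v$ with probability $u_v^2$, and give any remaining probability to a fixed leaf. By Lemma 3, this is a rule based on the records. If $\mu$ is bounded and the learner wins, Lemma 4 shows that the rule returns a valid leaf with probability at least $(1/\sqrt3-1/10)^2\ge1/5$. By Lemma 2, some bounded $\mu$ has winning probability at most $1/100$.

Now rescale. Take $P_0=C\log^C(2+G/\varepsilon)$, and put
$$
\gamma=\frac{P_0^2\varepsilon}G,\qquad k=\Big\lfloor\frac{\ell\Delta}{P_0^4\varepsilon^2}\Big\rfloor,\qquad b=\frac{P_0^2\varepsilon}\ell,\qquad\tilde\psi_\xi(X)=P_0\varepsilon b\,\psi_\xi(X/b).
$$
With $P=CP_0^8$, the hypotheses give $1\le k\le\gamma^{-2}$, make $\gamma$ small enough, and imply the bound on $N$ in Lemma 2. Since $\gamma\ge\varepsilon/G$, we may take $P_0$ to exceed both the constant in Lemma 3 and $2/\delta$.

The functions $\tilde\psi_\xi$ are $\ell$-weakly convex and $G$-Lipschitz, and their mean has gap at most $\Delta$. A subgradient of norm $\varepsilon$ corresponds to one of norm $1/P_0\le\delta/2$ before scaling. A distance $\varepsilon/\ell$ corresponds to $P_0^{-2}\le1/10$. The dimension is $e^{O(kn)}$. ∎

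**Theorem 1, lower bound.** Apply Theorem 3 with $\ell=\bar L/2$, $G=\bar L\rho/2$ and gap $\bar\Delta/2$. Transform the losses by Lemma 1, with $\bar L$ in place of $L$. The resulting population satisfies Assumptions 1–3.

Suppose that $\mathcal G(\hat\theta)\le\varepsilon$. Since $\varepsilon<\bar L\rho/2$, the proximal point has $t=0$. Its $x$-part is within $\varepsilon/(2L)\le\varepsilon/\ell$ of the $x$-part of $\hat\theta$. Restricting the subgradient inequality to $t=0$ shows that $\psi$ has a subgradient of norm at most $\varepsilon$ there. By Theorem 3, this happens with probability at most $0.01$.

**Theorem 1, upper bound.** Start at $0$. At each step, draw a fresh device, let $g$ be its gradient at a maximizing perturbation, and set $\theta^+=\theta-\eta g$. Return a uniformly random one of the first $N$ iterates.

The subgradient $2L(\theta-\bar\theta)$ is within $L\rho$ of $\nabla F(\bar\theta)$. Hence $\|g\|\le\Sigma+\frac32\mathcal G(\theta)$, where $\Sigma=\sigma+2L\rho$.

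Let $\varphi(\theta)=\Phi_{\rm loc}(\bar\theta)+L\|\bar\theta-\theta\|^2$. Weak convexity and $\varphi\le\Phi_{\rm loc}$ give $\langle\bar\theta-\theta,\mathbb Eg\rangle\le-\frac L2\|\bar\theta-\theta\|^2$. For $\eta\le1/(36L)$, it follows that
$$
\mathbb E\varphi(\theta^+)\le\varphi(\theta)+2L\eta\langle\bar\theta-\theta,\mathbb Eg\rangle+L\eta^2\mathbb E\|g\|^2\le\varphi(\theta)-\tfrac\eta8\mathcal G(\theta)^2+2L\eta^2\Sigma^2 .
$$
Telescoping gives $\mathbb E\mathcal G(\hat\theta)^2\le8\Delta/(\eta N)+16L\eta\Sigma^2$. Take $\eta=\varepsilon^2/(96L\Sigma^2)$ and $N\ge48\Delta/(\eta\varepsilon^2)$. Then $\mathbb E\mathcal G(\hat\theta)^2\le\varepsilon^2/3$, and Markov's inequality completes the proof. ∎

## Appendix F. Proof of Theorem 2

**Lower bound.** Rescale so that $\rho=1$ and $\bar L=2$, and write $\theta=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. By a volume argument, there are unit vectors $e_1,\dots,e_{2m}$ with $m\ge e^{cd}$ and $\|e_i\pm e_j\|\ge1/2$ for $i\ne j$. The bumps
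$$
\phi_j(y)=\chi(64\|y-e_j\|^2)+\chi(64\|y+e_j\|^2)
$$
have disjoint supports. Give half of the indices the sign $s_j=1$ and the other half the sign $s_j=-1$.

Fix a $C^2$ function $\tau$ that is bounded together with its first two derivatives and equals $x$ on $[-1,1]$. With $r=5\varepsilon$ and a small absolute constant $h$, define
$$
F_\xi(x,y)=\tfrac12\|y\|^2+\tfrac14x^2+\sum_j\phi_j(y)\big(h\xi_j+s_jr\,\tau(x)\big).
$$
The $\xi_j\in\{\pm1\}$ are independent and centered, except for one hidden index $j^*$ with $\mathbb E\,h\xi_{j^*}=4r^2$. For small $h$ and $r$, every Hessian lies between $I/4$ and $2I$, and the heterogeneity is at most one.

Put $s=s_{j^*}$. At a perturbed point $(x+a,e)$ we have $\|e\|^2\le1-a^2$, so
$$
F(x+a,e)\le\tfrac12(1-a^2)+\tfrac14(x+a)^2+\max\{4r^2+sr\tau(x+a),\ -sr\tau(x+a)\}.
$$
Both branches are concave in $a$. For $|x|\le2r$, they are maximized at $a=x+2sr$ and $a=x-2sr$, respectively. Each maximum is attained by $F$ at $e=\sqrt{1-a^2}\,e_j$, taking $j=j^*$ for the first and any $j$ with $s_j=-s$ for the second. Therefore
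$$
\Phi_{\rm glo}(x,0)=\tfrac12+r^2+\tfrac12x^2+\max\{4r^2+2srx,\ -2srx\}\qquad(|x|\le2r).
$$

The function $\Phi_{\rm glo}$ is $\frac14$-strongly convex and even in $y$. Its minimizer is thus $(-sr,0)$, and its gap is $\frac32r^2\le\Delta$. An $\varepsilon$-stationary point is within $4\varepsilon+\varepsilon/4<r$ of the minimizer, so it reveals $s$.

Let $\mathbb P_0$ be the law of $N$ devices whose $\xi_j$ are all centered. Let $\mathbb P_\pm$ be the mixture over a uniform $j^*$ of sign $\pm$. With $b=4r^2/h$, the chi-square divergence of $\mathbb P_\pm$ from $\mathbb P_0$ equals $((1+b^2)^N-1)/m$.

If $Nb^2\le\frac12\log m$, then $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le m^{-1/4}<1/3$. No learner can then identify $s$ with probability $2/3$. Success therefore requires $N\ge cd/\varepsilon^4$. Undoing the scaling gives the claim.

**Upper bound.** Let $\hat F$ be the empirical mean loss, with global objective $\hat\Phi$ and stationarity measure $\hat{\mathcal G}$. Return a minimizer of $\hat{\mathcal G}$ on the ball of radius $R=16\Delta/\varepsilon$.

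A minimizer $\theta^\circ$ of $\Phi_{\rm glo}+\frac\varepsilon{16}\|\cdot\|$ lies in this ball and has a subgradient of norm at most $\varepsilon/16$. The proximal problem is $L$-strongly convex, so $\mathcal G(\theta^\circ)\le\varepsilon/8$.

Fix $\theta$, and let $\bar\theta,\bar\theta'$ be its proximal points for $\Phi_{\rm glo}$ and $\hat\Phi$. Suppose that $\|\nabla(\hat F-F)\|\le\zeta$ on a convex set containing the $\rho$-balls around both points. Adding the two strong convexity inequalities gives
$$
L\|\bar\theta-\bar\theta'\|^2\le(\hat\Phi-\Phi_{\rm glo})(\bar\theta)-(\hat\Phi-\Phi_{\rm glo})(\bar\theta')\le\zeta\big(\|\bar\theta-\bar\theta'\|+2\rho\big).
$$
Hence
$$
\|\bar\theta-\bar\theta'\|\le\zeta/L+\sqrt{2\zeta\rho/L}. \tag{4}
$$

Assumption 2 always allows $\zeta=\sigma$. So if $\|\theta\|\le R$ and $\min\{\mathcal G(\theta),\hat{\mathcal G}(\theta)\}\le\varepsilon$, both $\rho$-balls lie in the ball of radius $R'=R+(\varepsilon+2\sigma)/L+2\rho$.

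Now take $\zeta=c\varepsilon^2/(L\rho)$. For independent centered vectors of norm at most $\sigma$, the average of $N$ of them exceeds $\zeta/2$ in norm with probability at most $2e^{-N\zeta^2/(8\sigma^2)}$ [24]. Apply this on a $\zeta/(4L)$-net of the ball of radius $R'$, and use that $\hat F-F$ is $2L$-smooth. With probability at least $2/3$, we get $\|\nabla(\hat F-F)\|\le\zeta$ throughout that ball, provided
$$
N\ge C\,d\,\sigma^2\zeta^{-2}\log(2+LR'/\zeta).
$$
The stated upper bound meets this requirement.

On this event, (4) gives $|\mathcal G-\hat{\mathcal G}|\le\varepsilon/4$ at every $\theta$ with $\|\theta\|\le R$ where either measure is at most $\varepsilon$. Thus $\hat{\mathcal G}(\hat\theta)\le\hat{\mathcal G}(\theta^\circ)\le3\varepsilon/8$, and so $\mathcal G(\hat\theta)\le5\varepsilon/8$. ∎
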